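\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\scalp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\begin{document}
\pagestyle{headings}
\title{When Is a Homogeneously Parametrised Gibbs Random Field Homogeneous?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Homogeneous GRFs of Second Order}
\institute{}
\maketitle

\begin{abstract}
A second order Gibbs Random Field with the same potentials at every pixel
usually has marginals that change near the image boundary. We ask which
potentials avoid this. On every sufficiently large convex domain, such a model
with $q$ labels has at most $2q(q-1)$ interaction vectors. If the corners of the
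domain are rounded, we characterise these models completely. They have at most
$q-1$ interaction vectors, and no number of labels lets them generate solid
shapes. On rectangles we list all such models with two labels, and we show that
with more labels they approximate every stationary distribution of silhouettes.
\end{abstract}

%==============================================================================
\section{Introduction}
\subsubsection*{Motivation and goals}
A shape prior should say what objects look like without preferring any position
for them. Flach and Schlesinger \cite{FS} build shape priors from second order
Gibbs Random Fields (GRFs) with large neighbourhoods, in which all pixel pairs
with the same difference vector share their potentials. The same model class is
used for textures \cite{Gi}. They observe in passing \cite[Remark~2]{FS} that
such a {\em homogeneous parametrisation} need not make the field {\em
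homogeneous}, i.e.~its marginals may still depend on the position.

This suggests a question which, as far as we know, has not been studied. Which
potentials do give a homogeneous field, and can these potentials still describe
shapes? We will see that the answer depends on the corners of the domain.

\subsubsection*{Related work}
On a torus the two notions of homogeneity coincide (see e.g.~\cite{AT} for
binary fields). For domains with a boundary, earlier work falls into two groups.

{\em Fields on rectangles.} Pickard \cite{Pi77,Pi80} constructed Markov fields
which are stationary on finite rectangles. They are related to solvable cases of
the triangular Ising model \cite{St,Ve} and to the mutually compatible fields of
Goutsias \cite{Go}. The closest result to ours is due to Champagnat, Idier and
Goussard \cite{CIG}, who characterised the stationary Markov fields on a
rectangle for the 8-neighbourhood and solved the binary case explicitly. They
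allow arbitrary potentials on $2\times2$ cells and separate boundary terms.
Their neighbourhood is however fixed, whereas here it is the main unknown.

{\em Fields on convex domains.} The polygonal fields of Arak and Surgailis
\cite{AS} and their discrete versions \cite{vL} keep their form under
restriction to convex subdomains, and they do generate solid regions. Their
energies involve the vertices of contours, which on a pixel grid are
interactions of higher order. These works construct particular models and do not
address what is possible with pair potentials.

\subsubsection*{Contributions}
We treat arbitrary neighbourhood structures and any number $q$ of labels. Call a
difference vector {\em active} if its potential is not a sum of two unary terms.
We prove that a homogeneous model on a large convex domain has at most $2q(q-1)$
active vectors, independently of their lengths (Theorem~\ref{th:count}).

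For convex domains with rounded corners we give a complete answer. Homogeneity
on one such domain is equivalent to an explicit identity for the potentials, and
it implies homogeneity on all convex domains (Theorem~\ref{th:round}). The
maximal number of active vectors is then exactly $q-1$. Whatever $q$ is, the
silhouettes have at least half the contour length of white noise
(Theorem~\ref{th:bal} and Corollary~\ref{cor:solid}).

Rectangles behave differently. Three vectors suffice there to approximate any
stationary distribution of silhouettes (Proposition~\ref{pr:univ}). For two
labels we find all homogeneous models of any range. They are Markov chains and
stretched Pickard fields (Theorem~\ref{th:binary}).

Section~2 fixes the notation and derives two tools from a boundary identity.
Section~3 applies them to general convex domains, to rounded domains and finally
to rectangles. Two geometric arguments are deferred to the appendix.

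%==============================================================================
\section{The model and its boundary terms}
\subsubsection*{Probability distribution}
Let $K$ be a set of $q\geq2$ labels and let $A\subset\Z^2$ be a finite non-empty
set with $A\cap-A=\emptyset$. We write $\bar A=A\cup-A$ and denote by $r$ the
largest Euclidean length in $A$. Two nodes are neighbours if their difference
lies in $\bar A$. As in \cite{FS}, a model consists of real valued potentials
$u_0(k)$ and $u_a(k,k')$, $a\in A$. We work with the positive weights
$\pi\propto\exp u_0$ and $W_a\propto\exp u_a$, scaled so that
\begin{equation}\label{eq:scale}
 \sum_k\pi(k)=1,\qquad \sum_{k,k'}\pi(k)\pi(k')W_a(k,k')=1 .
\end{equation}
We put $W_{-a}(k,k')=W_a(k',k)$, and $W_a\equiv1$ for all other non-zero $a$.
For every finite $V\subset\Z^2$ the model defines a distribution of labellings
$y\colon V\to K$ by
\begin{equation}
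 p_V(y)=\frac{w_V(y)}{Z_V},\qquad
 w_V(y)=\prod_{t\in V}\pi(y_t)\prod_{a\in A}\;\prod_{t,\,t+a\in V}
 W_a(y_t,y_{t+a}) .
\end{equation}
A vector $a$ is {\em active} if $\rank W_a\geq2$, and we count $a$ and $-a$ as
one vector. Inactive vectors contribute only unary factors to $w_V$.

The distribution $p_D$ is {\em homogeneous} if its marginals on any two subsets
of $D$ that are translates of each other coincide. A set of nodes is {\em
convex} if it contains all lattice points of its convex hull. Rectangles are
parallel to the unit vectors $e_1,e_2$, and their sides are measured in nodes.

\subsubsection*{The boundary identity}
Let $p_D$ be homogeneous, let $e\in\Z^2$ and put $V=D\cap(D+e)$. Both $V$ and
$V-e$ lie in $D$, so $p_D$ and $p_{D+e}$ have the same marginal on $V$. Since
$Z_D=Z_{D+e}$, this reads
\begin{equation}\label{eq:bd}
 F(y_V):=\sum_{y_{D\setminus V}}\frac{w_D(y)}{w_V(y)}
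 =\sum_{y_{(D+e)\setminus V}}\frac{w_{D+e}(y)}{w_V(y)} .
\end{equation}
In particular, $F$ does not depend on the label of any node that has no
neighbour in $(D+e)\setminus D$.

\subsubsection*{Counting by convexity}
Our first tool says that summing over few nodes cannot remove the dependence on
many of their neighbours.

\begin{lemma}\label{le:convex}
Let $\mu$ be a positive function on a finite set and let
$\theta_1,\dots,\theta_m$ be non-constant functions on this set. If
\[
 \Psi(x)=\log\sum_z\mu(z)\exp\sum_{s}x_s\theta_s(z)
\]
takes the same value at all $x\in\{0,1\}^m$, then the $\theta_s$ are linearly
independent modulo constants.
\end{lemma}
\begin{proof}
Scale $\mu$ so that the common value is zero. The function $\Psi$ is convex,
hence $\Psi\leq0$ on $[0,1]^m$. It is strictly convex in each coordinate,
because its second derivative in $x_s$ is a variance of $\theta_s$. Therefore
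$\Psi<0$ at all points of the cube except the vertices.

Suppose that $\sum_sc_s\theta_s\equiv\gamma$ with $c\neq0$. Replacing $c$ by
$-c$ if necessary, we have $\gamma\geq0$. Let $x$ be the vertex with $x_s=1$
exactly when $c_s<0$. For small $\varepsilon>0$ the point $x+\varepsilon c$ lies
in the cube and is not a vertex. But $\Psi(x+\varepsilon
c)=\varepsilon\gamma\geq0$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{le:count}
Let $p_D$ be homogeneous, $C\subset D\setminus(D+e)$ and $S\subset D\cap(D+e)$.
Suppose that every $s\in S$ is joined to a node of $C$ by an active vector, and
that all its neighbours in the symmetric difference of $D$ and $D+e$ lie in $C$.
Then $\abs S\leq(q-1)\abs C$.
\end{lemma}
\begin{proof}
For each $s\in S$ the active vector allows us to choose labels $k_s,k'_s$ such
that
\[
 \theta_s(z)=\sum_{t\in C}\log\frac{W_{s-t}(z_t,k'_s)}{W_{s-t}(z_t,k_s)},
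 \qquad z\in K^C,
\]
is not constant. Fix a labelling of $V=D\cap(D+e)$ with $y_s=k_s$ on $S$. Let
$\mu(z)$ be the sum of $w_D/w_V$ over the labellings of $D\setminus V$ which
equal $z$ on $C$. If we change $k_s$ to $k'_s$ at the nodes with $x_s=1$, then
$\log F$ becomes $\Psi(x)$. By \eqref{eq:bd} this does not depend on
$x\in\{0,1\}^S$, so Lemma~\ref{le:convex} applies. Modulo constants, the sums of
unary functions on $K^C$ form a space of dimension $(q-1)\abs C$. \qed
\end{proof}

\subsubsection*{Removal of edges}
For a finite set $B$ of non-zero vectors let
\begin{equation}
 N_B\bigl((k_a)_{a\in B}\bigr)=\sum_k\pi(k)\prod_{a\in B}W_a(k,k_a) .
\end{equation}
This is the factor that arises when we sum out a node $t$ with neighbours $t+B$.
Our second tool passes from $B$ to its subsets.

\begin{lemma}\label{le:remove}
If $N_B$ and $N_{-B}$ are constant, then $N_{B'}\equiv1$ for every subset $B'$
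of $B$ or of $-B$.
\end{lemma}
\begin{proof}
Let $a\in B$. In $N_{-B}$, fix all arguments except the one belonging to $-a$.
This gives a function $g_a$ with $\sum_{k'}W_a(k,k')g_a(k')=1$ for all $k$.
Consequently $\sum_{k_a}N_{B'}\,g_a(k_a)=N_{B'\setminus\{a\}}$ whenever $a\in
B'\subset B$. So $N_{B'}$ is constant for all subsets of $B$, and by symmetry
for all subsets of $-B$. In particular $N_{\{-a\}}$ is constant, and it equals
$1$ by \eqref{eq:scale}. We may therefore take $g_a=\pi$, which shows that all
the constants equal $N_\emptyset=1$. \qed
\end{proof}

%==============================================================================
\section{Homogeneous models}
\subsubsection*{The number of active vectors}

\begin{theorem}\label{th:count}
{\rm(a)} Let $p_D$ be homogeneous on a rectangle whose sides exceed $qr$. Then
each of $\abs{a_1}$ and $\abs{a_2}$ takes at most $q-1$ non-zero values on the
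active vectors $a=(a_1,a_2)$. Hence at most $2q(q-1)$ vectors are active.

{\rm(b)} Let $\Omega\subset\R^2$ be compact and convex with non-empty interior.
There is $n_0=n_0(\Omega,q,r)$ such that a model which is homogeneous on
$n\Omega\cap\Z^2$ for some $n\geq n_0$ has at most $2q(q-1)$ active vectors.
\end{theorem}
\begin{proof}
Let the rectangle have columns $0,\dots,N-1$ of height $M$, and take $e=e_1$.
The symmetric difference of $D$ and $D+e$ consists of the columns $0$ and $N$.
Let $C$ be column $0$, and let $S$ be the set of nodes in $D\setminus C$ that
are joined to $C$ by an active vector. They have no neighbours in column $N$,
because $N>2r$. Each non-zero value of $\abs{a_1}$ contributes at least $M-r$
nodes to $S$, all in the column with that number. If there were $q$ such values,
Lemma~\ref{le:count} would give $q(M-r)\leq(q-1)M$, i.e.~$M\leq qr$. Rows are
treated alike. Each coordinate of an active vector is thus confined to a
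symmetric set of at most $2q-1$ values. This leaves at most
$((2q-1)^2-1)/2=2q(q-1)$ non-zero vectors up to sign.

Part (b) is proved in Appendix~\ref{app}. \qed
\end{proof}

For comparison, the full neighbourhood used in \cite{FS} with three labels
contains $840$ vectors. At most $12$ of them can be active if the prior is to be
homogeneous on a large image.

\begin{remark}
It is noted in \cite{FS} that a homogeneous Markov chain has a homogeneous
parametrisation. This already fails for $A=\{e_1,2e_1\}$. Let the rows of a
rectangle be independent segments of a stationary binary chain with active pair
interactions at distances $1$ and $2$. The law of a segment is the product of
the pair weights, a function of the first two labels and a function of the last
two. So this is a homogeneous second order GRF with structure $A$. By
Theorem~\ref{th:count}(a), it has no homogeneous parametrisation on $A$ once the
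sides exceed $4$.
\end{remark}

%------------------------------------------------------------------------------
\subsubsection*{Domains with rounded corners}
We call $D=\Omega\cap\Z^2$ {\em rounded} if $\Omega$ is a non-empty compact
convex set which is a union of closed discs of a radius $\rho\geq324\,r^3$.
Large discs and rectangles with rounded corners are examples. The boundary of
such a domain has an isolated step in every short direction, as shown in
Appendix~\ref{app}.

\begin{lemma}\label{le:step}
Let $D$ be rounded, let $e\in\Z^2$ be primitive with $\abs e\leq r$, and let
$\nu$ be a unit vector orthogonal to $e$. Put
\[
 H=\{a\in\Z^2\mid\scalp a\nu>0\}\cup\{e,2e,3e,\dots\} .
\]
Then there is a node $t\in D$ such that, for $0<\abs a\leq3r$, we have $t+a\in
D$ if and only if $a\in H$.
\end{lemma}

A set of vectors is {\em one-sided} if it lies in an open half-plane whose
boundary passes through the origin. We call a model {\em balanced} if
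\begin{equation}\label{eq:bal}
 \sum_k\pi(k)\prod_{a\in B}W_a(k,k_a)=1
 \quad\text{for all one-sided $B\subset\bar A$ and all labels $k_a$.}
\end{equation}

\begin{theorem}\label{th:round}
Let $D$ be a rounded domain. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $p_D$ is homogeneous.
\item[\rm(ii)] The model is balanced.
\item[\rm(iii)] For every finite $V$ we have $Z_V=1$, and the marginal of $p_V$
on every convex $V'\subset V$ is $p_{V'}$.
\item[\rm(iv)] $p_V$ is homogeneous for every finite convex $V$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Take $e,\nu,H,t$ as in Lemma~\ref{le:step} and put $B=\bar
A\cap H$. Since $(H\cup\{0\})+e=H$, the sets $D$ and $D+e$ differ only in $t$
within distance $2r$ of $t$. Hence $F$ in \eqref{eq:bd} is the product of
$N_B(y_{t+B})$ and a factor that does not involve $y_{t+B}$. The right hand side
of \eqref{eq:bd} does not involve these labels either, so $N_B$ is constant. The
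pair $-e,-\nu$ shows that $N_{-B}$ is constant. Lemma~\ref{le:remove} now gives
\eqref{eq:bal} for all subsets of $B$. Every non-empty one-sided subset of $\bar
A$ lies in such a $B$, as we may choose $e$ on an extreme ray of the cone it
spans.

(ii)$\Rightarrow$(iii). If $V'\neq V$, then some vertex $t$ of the convex hull
of $V$ is not in $V'$, because $V'$ is convex. The vectors from $t$ to its
neighbours in $V$ are one-sided, so summing $w_V$ over $y_t$ gives
$w_{V\setminus\{t\}}$. Repeating this we arrive at $w_{V'}$. The case
$V'=\emptyset$ gives $Z_V=1$.

(iii)$\Rightarrow$(iv). If two translates of a set lie in a convex $V$, then so
do the lattice points of their convex hulls. By (iii) the marginals on the
latter coincide.

(iv)$\Rightarrow$(i) is immediate. \qed
\end{proof}

\begin{remark}
In raster order, the vectors from a node to its earlier neighbours are
one-sided. A balanced model can therefore be sampled exactly in one pass, by
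drawing each label from the distribution $\pi(k)\prod_aW_a(k,y_{t+a})$, where
the product runs over the earlier neighbours. Since $Z_V=1$, the likelihood of a
labelling is explicit as well.
\end{remark}

%------------------------------------------------------------------------------
\subsubsection*{Shapes generated by balanced models}
By Theorem~\ref{th:round}, a balanced model defines a stationary field on $\Z^2$
with marginal $p_V$ on each convex $V$. For a function $f\colon K\to\R$ let
$c(v)=\Cov(f(y_0),f(y_v))$.

\begin{theorem}\label{th:bal}
{\rm(a)} Every balanced model satisfies
\begin{equation}\label{eq:budget}
 \sum_{a\in A}(\rank W_a-1)\leq q-1 .
\end{equation}
Conversely, for every $A$, all ranks allowed by \eqref{eq:budget} occur in a
balanced model.

{\rm(b)} For every balanced model, every $f$ and all pairwise non-collinear
$v_1,\dots,v_m\in\Z^2\setminus\{0\}$,
\begin{equation}\label{eq:cov}
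 \abs{c(v_1)}+\dots+\abs{c(v_m)}\leq c(0) .
\end{equation}
\end{theorem}
\begin{proof}
Let $U_a\subset L^2(\pi)$ be the span of the functions $W_a(\cdot,k')-1$, $k'\in
K$. Expanding the products shows that \eqref{eq:bal} is equivalent to
\begin{equation}\label{eq:orth}
 \E_\pi\prod_{a\in B}\varphi_a=0
 \quad\text{for all non-empty one-sided $B\subset\bar A$ and all
 $\varphi_a\in U_a$.}
\end{equation}

(a) After changing signs we may assume that $A$ is one-sided. By \eqref{eq:orth}
the spaces $U_a$, $a\in A$, are orthogonal to each other and to the constants.
The column space of $W_a$ contains the constants, because $N_{\{-a\}}\equiv1$.
So $\rank W_a=1+\dim U_a$, and \eqref{eq:budget} follows.

For the converse let $\pi$ be uniform on $K=\{0,\dots,q-1\}$. We use the Helmert
contrasts $h_1,\dots,h_{q-1}$, where $h_j(k)$ equals $1$ for $k<j$, $-j$ for
$k=j$ and $0$ for $k>j$. A product of distinct $h_j$ equals its factor with the
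smallest index and thus has mean zero. Choose disjoint index sets $J_a$, $a\in
A$, and put
\[
 W_a(k,k')=1+\varepsilon\sum_{j\in J_a}h_j(k)h_j(k')
\]
with $\varepsilon>0$ so small that all weights are positive. Then $\rank
W_a=1+\abs{J_a}$. A one-sided set never contains both $a$ and $-a$, so
\eqref{eq:orth} holds.

(b) Let $G_v$ be the span of all products $\prod_{a\in B}\varphi_a$ with
$\varphi_a\in U_a$, where $B\subset\bar A$ is a non-empty set of positive
multiples of $v$. Two non-collinear rays form a one-sided set. By
\eqref{eq:orth}, the spaces $G_{v_i}+G_{-v_i}$ are therefore orthogonal to each
other and to the constants. Assume $\E_\pi f=0$ and let $f_i$ be the projection
of $f$ onto the $i$-th space.

The lattice points of the segment from $0$ to $v_i$ form a convex set. Given the
other labels on it, the law of $y_0$ has a density $\prod_aW_a(\cdot,y_a)$ with
respect to $\pi$, and this density lies in $1+G_{v_i}$. So $(f-f_i)(y_0)$ has
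conditional mean zero. The same holds at the other end of the segment. Hence
$c(v_i)=\E[f_i(y_0)f_i(y_{v_i})]$, which gives $\abs{c(v_i)}\leq\E_\pi f_i^2$.
Bessel's inequality completes the proof. \qed
\end{proof}

The models constructed in (a) also show that the number $q-1$ in
Theorem~\ref{th:count}(a) is optimal. Part (b) has a direct meaning for shapes.
Declare an arbitrary subset of the labels to be object parts, let $f$ be its
indicator function, and call the binary image $f(y)$ the {\em silhouette}.

\begin{corollary}\label{cor:solid}
Let $p_D$ be homogeneous on a rounded domain, and let $\kappa$ be the
probability that a pixel belongs to the silhouette. Then, whenever
$t,t+e_1,t+e_2\in D$,
\begin{equation}\label{eq:contour}
 \Pr\bigl[f(y_t)\neq f(y_{t+e_1})\bigr]+\Pr\bigl[f(y_t)\neq f(y_{t+e_2})\bigr]
 \geq2\kappa(1-\kappa) .
\end{equation}
The factor $2$ cannot be increased.
\end{corollary}
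\begin{proof}
We have $c(0)=\kappa(1-\kappa)$, and the left hand side equals
$4c(0)-2c(e_1)-2c(e_2)$. Now apply \eqref{eq:cov}.

For sharpness let a label be a pair of bits. The first bits form stationary
Markov chains along the rows and the second bits along the columns, all chains
being independent. This model satisfies \eqref{eq:orth}. Let each bit be $1$
with probability $s$, and let $f$ be the maximum of the two bits. As the
switching probabilities tend to zero, $c(e_1)/c(0)$ and $c(e_2)/c(0)$ tend to
$(1-s)/(2-s)$. This is arbitrarily close to $1/2$ for small $s$. \qed
\end{proof}

The left hand side of \eqref{eq:contour} is the expected contour length per
pixel. For independent pixels it equals $4\kappa(1-\kappa)$. If the objects
cover at most half of the image, their expected contour length is thus at least
their expected area. Scenes of separate $5\times5$ squares already violate this.
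Neither more part labels nor a larger neighbourhood can help.

\begin{remark}\label{re:hard}
It is essential that the potentials are finite, as they are in \cite{FS}. Let
$y_t$ be the content of a window placed at $t$ in an array of independent fair
bits, and let $W_a\in\{0,1\}$ indicate whether two overlapping windows agree.
This field is homogeneous on every domain, and its silhouette can be any local
function of the bits. Replacing the zeros by small numbers gives a nearly
homogeneous field on a fixed domain. So Corollary~\ref{cor:solid} concerns exact
homogeneity, and it has no approximate version which is uniform in the
potentials.
\end{remark}

%------------------------------------------------------------------------------
\subsubsection*{Rectangles}
On a rectangle, homogeneity means that cropping does not change the model.

\begin{lemma}\label{le:crop}
Let $D$ be a rectangle. If the marginal of $p_D$ on every rectangle $R\subset D$
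is $p_R$, then $p_D$ is homogeneous. The converse holds if the sides of $D$
exceed $2r$.
\end{lemma}
\begin{proof}
The first claim follows by passing to bounding boxes. For the second, regard
each column as a single node. Then $p_D$ is a homogeneous model on one row, with
a larger label set and the vectors $B=\{e_1,2e_1,\dots,\lfloor r\rfloor e_1\}$.
The row has more than $2r$ nodes, so \eqref{eq:bd} with $e=\pm e_1$ shows that
$N_B$ and $N_{-B}$ are constant for this model. By Lemma~\ref{le:remove}, end
columns can be summed out one after another. Hence the marginal on every strip
$R'$ of consecutive columns is $p_{R'}$. This marginal is again homogeneous, and
we repeat the argument with its rows. \qed
\end{proof}

We next describe a family of Pickard fields \cite{Pi77,Pi80} in our notation.
Write $(P*Q)(k,k')=\sum_l\pi(l)P(k,l)Q(l,k')$. Let $P$ and $Q$ be positive
matrices with $P*Q=Q*P$, all of whose rows and columns have $\pi$-mean one. For
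integers $i,j\geq1$ put
\begin{equation}\label{eq:tri}
 W_{(i,0)}=P,\qquad W_{(0,j)}=Q,\qquad
 W_{(i,j)}(k,k')\propto\frac1{(P*Q)(k,k')} .
\end{equation}
We call these models and their mirror images {\em triangular}.

A triangular model has the cropping property of Lemma~\ref{le:crop} on every
rectangle. It splits into independent fields on the cosets of $i\Z\times j\Z$,
so it suffices to check this for $i=j=1$. The top left node has two neighbours,
say $t$ below it and $t+(1,1)$ to its right. Summing it out gives
$(Q*P)(y_t,y_{t+(1,1)})$, which cancels the diagonal edge between them. We can
continue in the same way along the top row or down the left column, where the
last node sums to one. The bottom row and the right column are removed likewise,
starting at the bottom right corner and using $P*Q$. A rectangle with a single
row or column is a stationary Markov chain.

Together with the standard periodic approximation of stationary fields, this
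shows that nothing like Corollary~\ref{cor:solid} holds on rectangles.

\begin{proposition}\label{pr:univ}
Let $\xi$ be a stationary binary field on $\Z^2$, let $D$ be a rectangle and
$\varepsilon>0$. There is a model with $A=\{e_1,e_2,e_1+e_2\}$ which is
homogeneous on all rectangles and has a silhouette whose law on $D$ is within
total variation distance $\varepsilon$ of the law of $\xi$.
\end{proposition}
\begin{proof}
Assume $0\in D$. Restrict $\xi$ to an $n\times n$ square, extend it periodically
and shift it uniformly at random. For large $n$ the law of this pattern on $D$
is within $\varepsilon/2$ of that of $\xi$, because $D$ rarely meets two tiles.
Let $\pi$ be the law of the pattern and $K$ its finite support. The unit shifts
$\tau_1,\tau_2$ are commuting permutations of $K$ which preserve $\pi$. For
$0<\eta<1$ put
\[
 P(k,k')=\eta+(1-\eta)\,\frac{\mathbf 1\{k'=\tau_1k\}}{\pi(k')} ,
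\]
and define $Q$ in the same way with $\tau_2$. Then $P*Q=Q*P$, and we take the
triangular model with $i=j=1$. Two horizontally adjacent labels have the law
$\pi(k)\pi(k')P(k,k')$, so $y_{t+e_1}\neq\tau_1y_t$ has probability at most
$\eta$. The same holds vertically. Let $f(k)$ be the value of the pattern $k$ at
the origin. With probability at least $1-2\abs D\eta$, the silhouette $f(y)$
agrees on $D$ with the pattern $y_0$, which has law $\pi$. It remains to choose
$\eta\leq\varepsilon/(4\abs D)$. \qed
\end{proof}

%------------------------------------------------------------------------------
\subsubsection*{Two labels on a rectangle}
For models with only a foreground and a background label, we have already met
all homogeneous fields.

\begin{theorem}\label{th:binary}
Let $q=2$ and let $D$ be a rectangle whose sides exceed $2r$. Then $p_D$ is
homogeneous if and only if one of the following holds.
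\begin{enumerate}
\item[\rm(a)] For some vector $a$, the labels on the progressions $t+\Z a$ form
independent stationary Markov chains with a common transition matrix.
\item[\rm(b)] $p_D$ is the distribution of a triangular model.
\end{enumerate}
In particular, a homogeneous $p_D$ has $0$, $1$ or $3$ active vectors.
\end{theorem}
\begin{proof}
Both kinds of fields are homogeneous. Conversely, let $p_D$ be homogeneous and
$K=\{0,1\}$. If at most one vector is active, then $p_D$ is a product of Markov
chains, and homogeneity gives (a). In general, Theorem~\ref{th:count}(a) shows
that the active vectors are among $(i,0)$, $(0,j)$, $(i,j)$ and $(i,-j)$ for
some $1\leq i,j\leq r$.

Denote by $\alpha,\beta,\gamma,\delta$ the labels at $t$, $t+(i,0)$, $t+(0,j)$
and $t+(i,j)$. We call these four nodes a cell. By Lemma~\ref{le:crop}, applied
to the bounding box of the cell and to its left column,
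\begin{equation}\label{eq:cell}
 p(\beta,\delta\mid\alpha,\gamma)=
 P(\alpha,\beta)\,P(\gamma,\delta)\,Q(\beta,\delta)\,
 X(\alpha,\delta)\,Y(\gamma,\beta) .
\end{equation}
Here $P=W_{(i,0)}$ and $Q=W_{(0,j)}$, while $X$ and $Y$ are $W_{(i,j)}$ and
$W_{(i,-j)}$ multiplied by unary factors. We call these matrices active if they
have rank two, and we write $\perp$ for independence.

{\em Step 1.} We claim that
\begin{align}
 \alpha\perp\delta\mid\gamma=0\quad&\text{or}\quad
 \beta\perp\gamma\mid\delta=0, \label{eq:top}\\
 \alpha\perp\delta\mid\beta=0\quad&\text{or}\quad
 \beta\perp\gamma\mid\alpha=0. \label{eq:bottom}
\end{align}
Take two cells side by side, with top labels $z_-,z,z_+$ and middle bottom label
$x$. Lemma~\ref{le:crop} gives $z_-\perp z_+\mid z$ when applied to the top row,
and $z_-\perp z_+\mid(z,x)$ when applied to the bounding box. Hence
\[
 0=\Cov(z_-,z_+\mid z=0)=\Var(x\mid z=0)\,\Delta_-\Delta_+ ,
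\]
where $\Delta_\pm=\E[z_\pm\mid z=0,x=1]-\E[z_\pm\mid z=0,x=0]$. So $\Delta_+=0$
or $\Delta_-=0$, which is \eqref{eq:top}. The bottom row gives
\eqref{eq:bottom}.

{\em Step 2.} We claim that if $P$ is active and
$\alpha\perp\delta\mid\gamma=0$, then $Y$ is inactive and
$\alpha\perp\delta\mid\gamma$. Put
$G_\gamma(\alpha,\delta)=\sum_\beta
P(\alpha,\beta)Q(\beta,\delta)Y(\gamma,\beta)$. By assumption
$\lambda(\delta)=p(\delta\mid\alpha,\gamma=0)$ does not depend on $\alpha$, and
\eqref{eq:cell} gives
\begin{equation}\label{eq:ratio}
 p(\delta\mid\alpha,\gamma=1)=\lambda(\delta)\,
 \frac{P(1,\delta)}{P(0,\delta)}\,
 \frac{G_1(\alpha,\delta)}{G_0(\alpha,\delta)} .
\end{equation}
The last ratio is the mean of $Y(1,\beta)/Y(0,\beta)$ when $\beta$ has weights
$P(\alpha,\beta)Q(\beta,\delta)Y(0,\beta)$. Switching $\alpha$ multiplies the
odds of $\beta$ by a factor different from one, which is the same for both
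values of $\delta$. If $Y$ were active, \eqref{eq:ratio} would thus change
strictly, and in the same direction, for both values of $\delta$. This is
impossible, since the two probabilities sum to one. So $Y$ is inactive. Then
$G_1/G_0$ is constant, and \eqref{eq:ratio} does not depend on $\alpha$. The
claim also holds for all reflections of the cell in the coordinate axes.

{\em Step 3.} If $P$ and $Q$ are both inactive, the pairs $(\alpha,\delta)$ and
$(\beta,\gamma)$ are independent. By \eqref{eq:top}, at most one of $X$ and $Y$
is then active, and we are in case (a).

Otherwise we may assume, after exchanging the axes, that $P$ is active. After a
reflection the first alternative of \eqref{eq:top} holds. By Step~2, $Y$ is
inactive and $\alpha\perp\delta\mid\gamma$. So the entrywise product of $X$ and
$G_0$ has rank one. Since $P$ is invertible, $G_0$ has the same rank as $Q$.
Hence $X$ is active if and only if $Q$ is. If neither is, we are again in
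case~(a).

Let both be active. The second alternative of \eqref{eq:bottom} would make $X$
inactive by Step~2. So the first one holds, and Step~2 gives
$\alpha\perp\delta\mid\beta$. Let $\tilde P$ and $\tilde Q$ be the densities of
the pairs $(\alpha,\beta)$ and $(\alpha,\gamma)$ with respect to
$\pi\otimes\pi$. Computing the density of $(\alpha,\delta)$ through $\beta$ and
through $\gamma$ shows that $\tilde P*\tilde Q=\tilde Q*\tilde P$. As $Y$ is
inactive, we also have $\beta\perp\gamma\mid(\alpha,\delta)$. The density of the
cell with respect to $\pi^{\otimes4}$ is therefore
\[
 \frac{\tilde P(\alpha,\beta)\,\tilde Q(\beta,\delta)\,
 \tilde Q(\alpha,\gamma)\,\tilde P(\gamma,\delta)}
 {(\tilde P*\tilde Q)(\alpha,\delta)} .
\]
Let $p'_D$ be the triangular distribution defined by $\pi,\tilde P,\tilde Q$. It
has the same cell law, so its pair weights agree with those of $p_D$ up to unary
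factors. Thus $\log(p_D/p'_D)$ is a sum of unary functions. Both distributions
have the marginal $\pi$ at every node, hence
$\sum_y(p_D-p'_D)\log(p_D/p'_D)=0$. All terms of this sum are non-negative, so
$p_D=p'_D$. \qed
\end{proof}

For uniform $\pi$, case (b) is the triangular Ising model with couplings $\tanh
J_3=-\tanh J_1\tanh J_2$, which is the disorder condition of Stephenson
\cite{St}. For large $J_1,J_2$ its contour length per pixel is arbitrarily
small. It is homogeneous on every rectangle and, by Theorems~\ref{th:round}
and~\ref{th:bal}, on no rounded domain.

%==============================================================================
\section{Conclusions}
Sharing the potentials between all positions rarely produces a prior which is
independent of the position. On a large convex domain this requires the number
of active vectors to be bounded in terms of the number of labels. On rounded
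domains the homogeneous models are exactly the balanced ones. They are easy to
sample and to normalise, but they cannot describe solid shapes. On rectangles
solid shapes are possible, and with two labels they arise only from triangular
models.

Some questions remain. We do not know whether the bound $2q(q-1)$ has the right
order. For $q=2$ the true maximum on rectangles is three, and for general $q$ we
have only shown that $q-1$ is attained. We also have no list of the homogeneous
models on rectangles for $q\geq3$. Finally, it would be interesting to know
whether a triangle or a hexagon admits homogeneous priors for solid shapes.

%==============================================================================
\appendix
\section{Boundaries of large convex domains}\label{app}
\subsubsection*{Proof of Theorem~\ref{th:count}(b)}
Call a boundary point of $\Omega$ regular if it has a unique supporting line. A
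convex body is the intersection of its supporting half-planes at regular points,
so there are two regular points with non-parallel tangents. Let $x$ be one of
them, with inner unit normal $\nu$. Put $D=n\Omega\cap\Z^2$ and
$h(z)=\scalp{z-nx}\nu$. The convex sets $n(\Omega-x)$ increase with $n$, and
their interiors exhaust an open half-plane. Hence, for given $L,\varepsilon>0$
and all large $n$, every node $z$ with $\abs{z-nx}\leq L$ satisfies
\begin{equation}\label{eq:flat}
 h(z)\geq\varepsilon\;\Rightarrow\;z\in D,\qquad
 h(z)<0\;\Rightarrow\;z\notin D .
\end{equation}

Suppose first that the tangent has irrational slope. Then the values $\scalp
z\nu$, $z\in\Z^2$, are distinct and dense in $\R$. Choose $e\in\Z^2$ such that
$\eta=\scalp e\nu$ is positive and smaller than $\abs{\scalp a\nu}$ for all
lattice vectors with $0<\abs a\leq2r$. Put $\varepsilon=\eta/2$. By density
there is a node $t$ with $\varepsilon\leq h(t)<\eta$ whose distance from $nx$ is
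bounded independently of $n$. Choose $L$ so that \eqref{eq:flat} covers all
nodes within $2r+\abs e$ of $t$. Then $t\in D$ and $t-e\notin D$. For $0<\abs
a\leq2r$, the nodes $t+a$ and $t+a-e$ both lie in $D$ if $\scalp a\nu>0$, and
both lie outside otherwise. Apply Lemma~\ref{le:count} with $C=\{t\}$ and with
$S$ the set of nodes $t+a$ for active $a$ with $\scalp a\nu>0$. It shows that at
most $q-1$ vectors are active, and we are done.

Now let the tangent be parallel to a primitive lattice vector $v$. The lattice
lines in this direction have spacing $1/\abs v$, and we take
$\varepsilon=1/\abs v$. Then \eqref{eq:flat} leaves only one such line
undecided. It meets $D$ in an interval, so it splits into at most three pieces,
each entirely inside or outside $D$. By taking $L$ large we thus find an
arbitrarily large disc in which $D$ coincides with a half-plane $\{h\geq h_0\}$,
where $h=h_0$ is a lattice line through the centre of the disc. Choose
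$e\in\Z^2$ with $\scalp e\nu=1/\abs v$. Away from the rim of the disc, $D$ and
$D+e$ differ exactly in this line.

Let $C_0$ consist of $M>4qr$ consecutive nodes of the line around the centre,
and let $C$ consist of the nodes of the line within $2r$ of $C_0$. Then $\abs
C\leq M+4r$. Suppose that $q$ active vectors $a$ have distinct positive values
$\scalp a\nu$. The union $S$ of the sets $C_0+a$ then has $qM$ nodes, and
Lemma~\ref{le:count} gives $qM\leq(q-1)(M+4r)$, a contradiction. So $\abs{\scalp
a\nu}$ takes at most $q-1$ non-zero values on the active vectors.

If both tangents are rational, this holds for two independent linear forms, and
we count as in part (a). \qed

\subsubsection*{Proof of Lemma~\ref{le:step}}
The lattice lines parallel to $e$ have spacing $\sigma=1/\abs e\in[1/r,1]$. Put
$\Lambda=\sqrt{\rho\sigma}$, so that $\Lambda\geq18r$. We measure depth in
direction $\nu$, starting from the supporting line of $\Omega$ with inner normal
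$\nu$. Choose the lattice line whose depth $h$ lies in $[\sigma,2\sigma)$. Some
disc of radius $\rho$ in $\Omega$ touches the supporting line, so the chord of
$\Omega$ at depth $h$ has length at least $2\sqrt{2\rho h-h^2}\geq2\Lambda$.
Moving in direction $e$, let $z$ be the first point of this chord and $t$ its
first lattice point. Then $\abs{t-z}<r$.

We use coordinates with origin $z$ and axes $e/\abs e$ and $\nu$. Let
$(\xi,\eta)$ be the centre of a disc of radius $\rho$ in $\Omega$ which contains
$z$. The point $z$ lies on its rim, and its tangent there supports $\Omega$. The
centre has depth at least $\rho$. Hence $\eta\geq\rho-h\geq\rho/2$ and
$\xi^2=\rho^2-\eta^2\leq2\rho h\leq4\Lambda^2$.

A node within $3r$ of $t$ has coordinates $(x,d)$ with $\abs x\leq4r$, $\abs
d\leq3r$ and $d\in\sigma\Z$. For such a node
\[
 \eta\sigma-\abs{\xi x}\geq\tfrac12\Lambda^2-8r\Lambda\geq18r^2
 >\tfrac12(x^2+d^2) .
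\]
If $d>0$, this gives $x^2+d^2<2(\xi x+\eta d)$, so the node lies in the disc and
hence in $D$. If $d<0$, it gives $\xi x+\eta d<0$, so the node lies beyond the
supporting line at $z$ and is not in $D$. If $d=0$, the node is in $D$ exactly
when $x\geq0$, because the chord is longer than $4r$. The nodes with $d=0$ and
$x\geq0$ are $t,t+e,t+2e,\dots$, as required. \qed

\end{document}
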